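# Adversarial Training for Smooth Graph Convolutional Networks: Fast Generalization Rates under Exact Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training is a standard defense for Graph Convolutional Networks (GCNs), but its stability-based generalization bound contains an attack term that does not decrease with the sample size $n$. This paper removes that term for single-sample SGD, assuming i.i.d. samples, a Lipschitz smooth loss, and exact inner maximization. For fixed training time $\eta T$ and any number of passes, the expected adversarial generalization gap is $O((1+\omega\log n)/n)$, where $\omega$ is the Gaussian width of the gradients that the attacker can produce.

For norm-bounded GCNs whose smooth activation vanishes at zero, we prove $\omega=O(\epsilon_xd+\epsilon_g\sqrt{\log N})$, even when all $N$ nodes are attacked together. Here $d$ is the feature dimension, and $\epsilon_x,\epsilon_g$ bound the perturbations of the features and the graph filter. The constants do not depend on the hidden widths. For $T\le n$, a one-layer GCN with sample-dependent features and worst-case tie-breaking shows that the $\sqrt{\log N}$ factor is optimal up to a logarithm. The bounds remain exponential in $\eta T$, which is unavoidable at rate $1/n$.

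## 1 Introduction

GCNs [Kipf and Welling, 2017] can be misled by small changes to node features or edges. Adversarial training responds by minimizing the worst-case loss over such changes. Its value depends on whether robustness on the training nodes carries over to new nodes.

Cao et al. (2025a) studied this question through uniform stability. For a $K$-layer GCN trained by $T$ steps of SGD with step size $\eta$, their Theorems 2 and 3 bound the expected gap by

$$
O\Big((\eta KC_G)^T\Big(\kappa+\frac{KC_G}{n}\Big)\Big).\tag{1}
$$

Here $\kappa$ is the attack budget times a smoothness constant, and $C_G$ contains norms raised to powers of order $K^2$. We read the first factor as the usual expansion factor $(1+\eta KC_G)^T$, because the printed factor tends to zero with $T$ when $\eta KC_G<1$.

The term $\kappa$ in (1) survives as $n\to\infty$. For fixed $T$ this is easy to repair, since SGD sees at most $T$ samples. The difficulty arises when $T$ grows with $n$. The adversarial loss is nonsmooth, and nonsmooth stability bounds contain a term $\eta\sqrt T$, which is of order $n^{-1/2}$ when $T=n$ and $\eta T=1$. Capacity bounds for robust GCNs also stop at $n^{-1/2}$.

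We show that the attack term can be divided by $n$ without changing the algorithm. SGD stays close to a deterministic trajectory, and near that trajectory the complexity of the loss is governed by the Gaussian width of the attack. For Lipschitz smooth losses and exact attacks, our contributions are as follows.

- We bound the expected gap by $O((1+\omega\log n)/n)$ for fixed $\eta T$, uniformly in $T$ (Theorem 1). For $T\ge n$ and a uniformly random stopping time, the attack and the dimension move into a term of order $n^{-3/2}\log n$.
- We bound $\omega$ for smooth norm-bounded GCNs under node and structure attacks, independently of the hidden widths (Theorems 2 and 3). The depth exponent is linear in $K$, with weights measured in spectral norm.
- We prove lower bounds (Theorem 4 and Proposition 1). When the training time is at most the inverse smoothness constant, they determine the worst-case gap as a function of $n$, $T$, $\eta$ and the parameter count, up to a factor $\sqrt{\log(eT)}$.

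| Model | Reference | Analysis tool | Bound for fixed $\eta T$ and architecture |
|---|---|---|---|
| Convex loss | Xing et al. (2021) | Argument stability | $T^{-1/2}+1/n$ |
| Convex loss | Xiao et al. (2022) | Uniform stability | $\epsilon+1/n$ |
| Multi-layer GCNs | Cao et al. (2025a) | Uniform stability | $\epsilon+1/n$ |
| Multi-layer GNNs | Wen et al. (2025); Cao et al. (2025b); Liang et al. (2026) | Capacity, PAC-Bayes | $n^{-1/2}$ at best |
| Multi-layer GCNs | This paper | Localization | $\big(1+(\epsilon_xd+\epsilon_g\sqrt{\log N})\log n\big)/n$ |

Table 1: Adversarial generalization bounds ($\epsilon$ is the attack budget). The capacity and PAC-Bayes bounds hold with high probability and do not depend on the training time, so they are preferable when $\eta T$ is large.

## 2 Related Work

**Adversarial generalization of GCNs.** Wen et al. (2025) use transductive Rademacher complexity and a contraction for graph convolutions. Cao et al. (2025b) use covering numbers. Sun and Lin (2024) and Liang et al. (2026) give PAC-Bayesian bounds for graph classification. None of these bounds uses the training dynamics.

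**Stability-based generalization analysis.** The analysis of SGD by Hardt et al. (2016) was carried to GCNs by Verma and Zhang (2019), and to adversarial training by Xing et al. (2021) and Xiao et al. (2022). Bassily et al. (2020) identified the $\eta\sqrt T$ term for nonsmooth convex losses, and Lei (2023) treated weakly convex ones. Xiao et al. (2024) remove the attack term by replacing SGD with a Moreau envelope method. Proximal point methods are also stable [Yuan and Li, 2023]; we use one only inside a proof.

**Localization and lower bounds.** The closest method is that of Amir et al. (2022). They compare full-batch gradient descent with its population version and apply uniform convergence around the latter. For convex generalized linear losses, this gives a generalization term $\tilde O(\eta T/n+\eta\sqrt{T/n})$. Lemma 1 adapts their comparison to nonconvex SGD. An adversarial GCN loss is not generalized linear, and our main work is to determine its local complexity.

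Theorem 1(c) uses the nonnegativity of Bregman divergences, as do Carmon et al. (2024). Our lower bound uses the nearly orthogonal directions of Feldman (2016). It also stores the sample in the iterate and uses it to steer the subgradients, following Amir et al. (2021) and Livni (2024). Vansover-Hager et al. (2025) give related high-dimensional lower bounds for multi-pass SGD.

## 3 Problem Setting

**Notations.** The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), $\|\cdot\|_{\rm op}$ is the spectral norm, and $\|\mathbf M\|_\infty$ is the largest absolute row sum. The letters $C,c$ denote positive absolute constants, and $\xi$ is a standard Gaussian vector. Risks are assumed finite and suprema measurable.

A sample $z=(\mathbf A,\mathbf X,o,y)$ consists of a simple graph on $N$ nodes, features $\mathbf X\in\mathbb R^{N\times d}$, a target node $o$, and its label $y$. The training set $S=(z_1,\dots,z_n)$ is i.i.d. from $D$. This includes drawing labelled nodes from one fixed graph.

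An attack $a$ produces a pair $(\widetilde{\mathbf A},\widetilde{\mathbf X})$. It may change every feature entry by at most $\epsilon_x$ and flip at most $\epsilon_A$ edges at every node. The null attack is $a=0$. For a graph filter $g$, let $\epsilon_g$ bound $\|g(\widetilde{\mathbf A})-g(\mathbf A)\|_\infty$ over all samples and attacks. The GCN computes

$$
\mathbf X_0=\widetilde{\mathbf X},\qquad \mathbf X_j=\sigma\big(g(\widetilde{\mathbf A})\mathbf X_{j-1}\mathbf W_j\big),\quad 1\le j\le K.
$$

The weights $w=(\mathbf W_1,\dots,\mathbf W_K)$ lie in a closed convex set $\mathcal W\subset\mathbb R^p$. Let $\ell(w,z,a)=\mathcal L(\text{row }o\text{ of }\mathbf X_K,\,y)$, and let $\tilde\ell(w,z)=\max_a\ell(w,z,a)$ be the adversarial loss.

An *exact attack* is any measurable choice of a maximizer $a^*(w,z)$. Put $\gamma(w,z)=\nabla\ell(w,z,a^*(w,z))$, where gradients are taken in $w$ with the attack held fixed. From a fixed $w_0\in\mathcal W$, SGD runs

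$$
w_{t+1}=\Pi_{\mathcal W}\big(w_t-\eta\gamma(w_t,z_{i_t})\big),\qquad 0\le t<T,\tag{2}
$$

with independent uniform indices $i_t$. The projection is inactive if the weights stay in $\mathcal W$, as Cao et al. (2025a) assume.

Write $P$ and $P_n$ for averages over $z\sim D$ and over $S$. We study the expected adversarial generalization gap

$$
G_t=\mathbb E\big[(P-P_n)\tilde\ell(w_t,\cdot)\big].
$$

This is the quantity that uniform stability controls, and we read (1) as a bound on $|G_T|$. With the absolute value inside the expectation, even a constant algorithm can have error of order $n^{-1/2}$. Throughout,

$$
\tau=\eta T,\qquad m=\min\{n,T\}.
$$

## 4 Main Result

We first define the width of an attack and state the assumptions. We then give a general bound and apply it to node and structure attacks. The proofs are in the appendices.

### 4.1 Attack Width

**Definition 1 (Attack Width).** Let $\phi(w,z,a)=\nabla\ell(w,z,a)-\nabla\ell(w,z,0)$. The radius and the width of the attack are

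$$
\kappa=\sup_{w,z,a}\|\phi(w,z,a)\|,\qquad \omega=\sup_{w,z}\ \mathbb E_\xi\sup_a\langle\phi(w,z,a),\xi\rangle .
$$

Since $\phi(w,z,0)=0$, we have $\kappa/\sqrt{2\pi}\le\omega\le\kappa\sqrt p$. Assumptions 1(c) and 1(d) of Cao et al. (2025a), with gradients in Euclidean norm, give $\kappa\le\alpha_x\epsilon_x$ for node attacks and $\kappa\le\alpha_g\epsilon_g$ for structure attacks.

### 4.2 Assumptions

**Assumption 1.** For all $z,a$ and $w,w'\in\mathcal W$,

$$
\|\nabla\ell(w,z,a)\|\le L,\qquad \|\nabla\ell(w,z,a)-\nabla\ell(w',z,a)\|\le\alpha\|w-w'\|.
$$

**Assumption 2.** The activation satisfies $\sigma(0)=0$ and $|\sigma'|\le v_\sigma$, and $\sigma'$ is $\alpha_\sigma$-Lipschitz. The gradient of $\mathcal L(\cdot,y)$ has norm at most $v_\ell$ and is $\alpha_\ell$-Lipschitz.

**Assumption 3.** Every row of every attacked feature matrix has norm at most $C_x$, and $\|g(\mathbf A)\|_\infty+\epsilon_g\le\Gamma$.

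**Assumption 4.** $\mathcal W=\{w:\max_j\|\mathbf W_j\|_{\rm op}\le C_w\}$.

**Remarks.** Theorem 1 needs only Assumption 1. For a fixed architecture, this is Assumption 1(a,b) of Cao et al. (2025a) up to equivalence of norms. Assumptions 2–4 provide explicit constants, and they cover tanh and ELU with the cross-entropy loss. We take $v_\sigma,\Gamma,C_w\ge1$ without loss of generality, and write $\Lambda=e^{\alpha\tau}$.

### 4.3 Fast Generalization Bounds

Define the deterministic population trajectory by $\bar w_0=w_0$ and $\bar w_{t+1}=\Pi_{\mathcal W}(\bar w_t-\eta P\gamma(\bar w_t,\cdot))$. Put $e_t=w_t-\bar w_t$ and

$$
B_t(z)=\tilde\ell(w_t,z)-\tilde\ell(\bar w_t,z)-\langle\gamma(\bar w_t,z),e_t\rangle+\tfrac\alpha2\|e_t\|^2 .
$$

**Lemma 1.** *Under Assumption 1, $B_t\ge0$, and for all $t\le T$,*

$$
\mathbb E\|e_t\|^2+2\eta\sum_{k<t}\mathbb E\,P_nB_k\le r^2,\qquad r=\frac{4\Lambda L\tau}{\sqrt m}.
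$$

**Theorem 1 (Fast Rates for Adversarial Training).** *Let Assumption 1 hold, and run (2) with any exact attack.*

*(a) For all $n,T\ge1$ and $\eta>0$,*

$$
|G_T|\le\frac{C\Lambda L\tau}{n}\Big[(1+\alpha\tau\Lambda)L+\min\Big\{\omega\log(em),\ \kappa\sqrt{\min\{p,m\}}\Big\}\Big].
$$

*(b) If $\eta\alpha\le1/2$, then*

$$
|G_T|\le\frac{C\Lambda^2L^2\tau}{n}\Big[1+\sqrt{\frac mT\min\{p\log(eT),\,m\}}\ \Big].
$$

*(c) If $T\ge n$, then*

$$
\frac1T\sum_{t<T}|G_t|\le\frac{C\Lambda^2(1+\alpha\tau)L^2\tau}{n}+\frac{C\Lambda L\kappa\tau\,p\log(3n)}{n^{3/2}} .
$$

**Remarks.** Fix $L$, $\alpha$ and $\tau$. Part (a) replaces $\kappa+1/n$ in (1) by $(1+\kappa\sqrt p)/n$, with no further assumption on the attack map, which may be discontinuous. Whatever the dimension, the attack term is at most of order $\kappa/\sqrt n$. Part (b) shows that after $p\log(eT)$ passes, the attack costs only a constant factor. Part (c) shows that at a random stopping time, neither $\kappa$ nor $p$ appears in the leading term.

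#### Node Perturbations

Part (a) is most useful when $\omega$ is much smaller than $\kappa\sqrt p$. An attacker of a GCN controls $Nd$ feature entries and many edges. However, graph convolution takes weighted sums, and Gaussian width is subadditive under sums. This gives the following bound.

**Lemma 2.** *Under Assumptions 2–4, put*

$$
C_K=c_0K^4(v_\sigma\Gamma C_w)^{2K},
$$

*where $c_0$ depends only on $v_\ell,\alpha_\ell,\alpha_\sigma,C_x$. Then Assumption 1 holds with $L^2=\alpha=C_K$, and*

$$
\omega\le C_K\big(\epsilon_xd+\epsilon_g\sqrt{\log(2N)}\big).
$$

**Theorem 2 (Adversarial Generalization Gap under Node Attacks).** *Let Assumptions 2–4 hold with $\epsilon_A=\epsilon_g=0$, and run (2) with any exact attack. Then*

$$
|G_T|\le\frac{C\,C_K\tau e^{3C_K\tau}}{n}\Big(1+\sqrt{C_K}\,\epsilon_xd\log(en)\Big).
$$

**Remarks.** The hidden widths and the number of classes do not appear. The graph enters only through $\Gamma$, although every node may be perturbed. For the random walk filter, $\Gamma=1$.

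#### Structural Perturbations

**Theorem 3 (Adversarial Generalization Gap under Structure Attacks).** *Let Assumptions 2–4 hold, and run (2) with any exact attack on edges and features together. Then*

$$
|G_T|\le\frac{C\,C_K\tau e^{3C_K\tau}}{n}\Big(1+\sqrt{C_K}\big(\epsilon_xd+\epsilon_g\sqrt{\log(2N)}\big)\log(en)\Big).
$$

*One may take*

*(a) $\epsilon_g=\epsilon_A$ for the unnormalized filter $\mathbf A+\mathbf I$;*

*(b) $\epsilon_g=2\epsilon_A/(d_{\min}+1)$ for the random walk filter $(\mathbf D+\mathbf I)^{-1}(\mathbf A+\mathbf I)$, where all clean degrees are at least $d_{\min}$.*

**Remarks.** A pure structure attack is the case $\epsilon_x=0$, in which $d$ also disappears. Counting all attacked graphs would give a factor of order $\sqrt{\epsilon_AN\log N}$. Lemma 2 reduces the dependence on $N$ to $\sqrt{\log N}$.

## 5 Lower Bounds

We now show that the dependence on the attack width and on the training time is necessary.

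**Theorem 4 (Lower Bound under One Edge Insertion).** *There is an absolute constant $k_0$ with the following property. Let $\eta>0$, and suppose that $k=\min\{p,\log N,m\}\ge k_0$. Consider a one-layer GCN with $d=p$, scalar output, identity activation, linear loss and filter $\mathbf A+\mathbf I$. Let the graph be edgeless on $N$ nodes, with $\epsilon_x=0$ and $\epsilon_A=1$.*

*There are a distribution of features with $C_x=1$, an initialization, a radius $C_w$, and an exact attack such that*

$$
G_T\ge\frac{c\,\tau}{n}\sqrt{\frac{km}{T}} .
$$

In this example $L=2$, $\alpha=0$, $\kappa\le1$ and $\omega\le\sqrt{2\log N}$. The feature matrix varies with the sample, and the attack uses a particular rule for breaking ties.

**Proposition 1.** *Take one node with feature $1$, one layer, identity activation, no attack, a uniform label $y\in\{\pm1\}$, and $w_0=0$.*

*(a) If $\ell=-yw$ and $\mathcal W=[-\tau,\tau]$, then $G_T=\tau/n$.*

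*(b) If $\ell=-yw-\alpha w^2/2$ with $\alpha>0$ and $\mathcal W=[-1/\alpha,1/\alpha]$, then Assumption 1 holds with $L=2$. As $T=n\to\infty$ with $\tau$ fixed, $nG_T\to(e^{\alpha\tau}-1)/\alpha$.*

**Remarks.** For $T\le n$, Theorem 4 matches Theorem 1(a) up to a factor $\log(em)$. It matches up to a constant when $\log N\ge\min\{p,m\}$. Taking $k=T=n$ shows that a bound in terms of $L,\alpha,\kappa,\eta,T,n$ alone cannot improve on $\tau/\sqrt n$. A fast rate therefore requires a further quantity such as $\omega$.

Now consider all problems in dimension $p$ that satisfy Assumption 1 with $L=2$, where $\alpha\tau\le1$ and $T\ge2$. By Theorems 1(b) and 4 and Proposition 1(a), their worst-case gap is

$$
\frac\tau n\Big(1+\sqrt{\frac{m\min\{p,m\}}{T}}\Big)
$$

up to a factor $C\sqrt{\log(eT)}$. When $\min\{p,m\}<k_0$, Proposition 1(a) alone gives the lower bound. Finally, Proposition 1(b) shows that exponential growth in $\alpha\tau$ is necessary at rate $1/n$, although our constant in the exponent may be too large.

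## 6 Conclusions

For smooth GCNs, exact attacks and fixed training time, the attack budget multiplies the $1/n$ term of the expected generalization gap, up to logarithms. The multiplier is a Gaussian width, and it does not grow with the hidden widths.

The results concern single-sample SGD with i.i.d. samples. They do not cover ReLU activations, full-batch training, or attacks with no optimality guarantee. We have not shown that the factor $\epsilon_xd$ is optimal, or that the dependence on $\kappa$ is sharp when $\kappa\ll L$.

## Appendix A: Auxiliary Results

For a bounded map $F$ from attacks to a Euclidean space, write $\mathsf w(F)=\mathbb E\sup_a\langle F(a),\xi\rangle$. Facts F1–F4 are standard [Ledoux and Talagrand, 1991; Vershynin, 2018].

**F1 (Gaussian concentration).** If $f$ is $R$-Lipschitz, then $\operatorname{Var}f(\xi)\le R^2$. For $M$ such functions, $\mathbb E\max_jf_j(\xi)\le\max_j\mathbb Ef_j(\xi)+R\sqrt{2\log M}$.

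**F2 (Sudakov–Fernique).** If $\|F(a)-F(a')\|\le\|H(a)-H(a')\|$ for all $a,a'$, then $\mathsf w(F)\le\mathsf w(H)$.

**F3 (Dual Sudakov).** For a seminorm $|\cdot|_*$, the Euclidean ball of radius $R$ has a $\delta$-cover in $|\cdot|_*$ of log-cardinality at most $C(R\,\mathbb E|\xi|_*/\delta)^2$.

**F4 (Symmetrization and Dudley's integral).** Let $\mathcal F$ consist of functions bounded by $b$. Take at most $m$ i.i.d. samples, and let $\mathcal N(\delta)$ be the Euclidean covering number of $\{(f(z_i))_i:f\in\mathcal F\}$. For $0\le\delta_0\le b\sqrt m$,

$$
\mathbb E\sup_{f}\Big|\sum_i(Pf-f(z_i))\Big|\le C\,\mathbb E\Big[\delta_0\sqrt m+\int_{\delta_0}^{b\sqrt m}\sqrt{\log(2\mathcal N(\delta))}\,d\delta\Big].
$$

**F5 (Stability; Hardt et al., 2016).** If replacing one sample changes an algorithm's expected loss at every test point by at most $\beta$, then its expected gap is at most $\beta$ in absolute value.

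We also use two elementary observations.

**Unused samples.** Let $U=\{i_0,\dots,i_{T-1}\}$, so that $|U|\le m$. Suppose a random function $f$ is determined by the indices and by $(z_i)_{i\in U}$. Given the indices, every other sample is independent of $f$. Hence

$$
\mathbb E(P-P_n)f=\frac1n\,\mathbb E\sum_{i\in U}\big(Pf-f(z_i)\big).\tag{3}
$$

**Random radii.** Let $Z(R)\ge0$ be nondecreasing in $R$, with $\|Z(R)\|_{L^4}\le bR$ for all $R>0$. Let $V\ge0$ satisfy $\mathbb EV^2\le r^2$, with arbitrary dependence on $Z$. Hölder's and Markov's inequalities give

$$
\mathbb EZ(V)\le br+\sum_{j\ge1}b2^jr\,\Pr(V>2^{j-1}r)^{3/4}\le Cbr.\tag{4}
$$

## Appendix B: Proofs of Lemma 1 and Theorem 1

### B.1 Proof of Lemma 1

Since $\tilde\ell(w',z)\ge\ell(w',z,a^*(w,z))$, smoothness gives

$$
\tilde\ell(w',z)\ge\tilde\ell(w,z)+\langle\gamma(w,z),w'-w\rangle-\tfrac\alpha2\|w'-w\|^2.\tag{5}
$$

Taking $(w,w')=(\bar w_t,w_t)$ shows that $B_t\ge0$. Taking $(w,w')=(w_t,\bar w_t)$ shows that

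$$
\langle\gamma(w_t,z)-\gamma(\bar w_t,z),e_t\rangle\ge B_t(z)-\alpha\|e_t\|^2 .
$$

The projection is nonexpansive, and the two update directions differ by at most $2L$. Averaging over $i_t$ therefore gives

$$
\mathbb E_{i_t}\|e_{t+1}\|^2\le(1+2\eta\alpha)\|e_t\|^2-2\eta P_nB_t-2\eta\langle e_t,\Delta_t\rangle+4\eta^2L^2,
$$

where $\Delta_t=(P_n-P)\gamma(\bar w_t,\cdot)$. As $\bar w_t$ is deterministic, $\mathbb E\|\Delta_t\|^2\le L^2/n$. Also,

$$
2\eta|\langle e_t,\Delta_t\rangle|\le\|e_t\|^2/T+\eta^2T\|\Delta_t\|^2.
$$

Let $V_t$ be the left side of the lemma. Then $V_0=0$ and

$$
V_{t+1}\le(1+2\eta\alpha+1/T)V_t+\eta^2L^2(4+T/n).
$$

Hence $V_t\le e\Lambda^2L^2\tau^2(4/T+1/n)\le r^2$. ∎

### B.2 Proof of Theorem 1(a)

Write $\bar w=\bar w_T$ and $\phi(z,a)=\phi(\bar w,z,a)$. For $v\in\mathbb R^p$, define

$$
Q(v,z)=\max_a\big[\ell(\bar w,z,a)-\tilde\ell(\bar w,z)+\langle\phi(z,a),v\rangle\big].
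$$

Then $Q(0,z)=0$, and

$$
|Q(v,z)-Q(v',z)|\le\sup_a|\langle\phi(z,a),v-v'\rangle|\le\kappa\|v-v'\|.\tag{6}
$$

Taylor's bound for each attack gives

$$
\big|\tilde\ell(w_T,z)-\tilde\ell(\bar w,z)-\langle\nabla\ell(\bar w,z,0),e_T\rangle-Q(e_T,z)\big|\le\tfrac\alpha2\|e_T\|^2 .
$$

The deterministic point $\bar w$ has expected gap zero, so we apply (3) to $\tilde\ell(w_T,\cdot)-\tilde\ell(\bar w,\cdot)$. The centered sum of the clean gradients over $U$ has second moment at most $mL^2$. By Lemma 1 and Cauchy–Schwarz,

$$
n|G_T|\le m\alpha r^2+Lr\sqrt m+\mathbb EZ(\|e_T\|),\tag{7}
$$

where

$$
Z(R)=\sup_{\|v\|\le R}\Big|\sum_{i\in U}\big(PQ(v,\cdot)-Q(v,z_i)\big)\Big|.
$$

Condition on the indices, which are independent of $S$. By (6), the Euclidean distance between $(Q(v,z_i))_{i\in U}$ and $(Q(v',z_i))_{i\in U}$ is at most $|v-v'|_*$, where

$$
|v|_*^2=\sum_{i\in U}\sup_a\langle\phi(z_i,a),v\rangle^2\le m\kappa^2\|v\|^2 .
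$$

Because $\phi(z,0)=0$, the variable $\sup_a|\langle\phi(z,a),\xi\rangle|$ has mean at most $2\omega$. By F1, its variance is at most $\kappa^2\le2\pi\omega^2$. Thus $\mathbb E_\xi|\xi|_*\le5\omega\sqrt m$.

By F3 and the volume bound, for $0<\delta\le\kappa R\sqrt m$,

$$
\log\mathcal N(\delta)\le\min\Big\{\frac{CR^2\omega^2m}{\delta^2},\ p\log\frac{3\kappa R\sqrt m}{\delta}\Big\}.
$$

Apply F4 with $b=\kappa R$, using $\delta_0=\kappa R$ for the first estimate and $\delta_0=0$ for the second. Together with the trivial bound $Z(R)\le2m\kappa R$, this gives

$$
\mathbb EZ(R)\le CR\sqrt m\,\Omega,\qquad \Omega=\min\big\{\omega\log(em),\ \kappa\sqrt{\min\{p,m\}}\big\}.
$$

Changing one sample changes $Z(R)$ by at most $2\kappa R$, and $\kappa\le\sqrt{2\pi}\,\Omega$. McDiarmid's inequality therefore gives $\|Z(R)\|_{L^4}\le CR\sqrt m\,\Omega$. This bound is uniform in the indices, so it also holds unconditionally.

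By (4), $\mathbb EZ(\|e_T\|)\le Cr\sqrt m\,\Omega$. Substituting $r\sqrt m=4\Lambda L\tau$ in (7) proves (a). ∎

### B.3 Proof of Theorem 1(b)

Let $h_t=\tilde\ell(\cdot,z_{i_t})$. It is $L$-Lipschitz, and $h_t+\frac\alpha2\|\cdot\|^2$ is convex on $\mathcal W$. Using the same indices as SGD, define $\hat w_0=w_0$ and

$$
\hat w_{t+1}=\arg\min_{v\in\mathcal W}\Big\{h_t(v)+\frac{\|v-\hat w_t\|^2}{2\eta}\Big\}.
$$

Strong convexity gives, for every $v\in\mathcal W$,

$$
(1-\eta\alpha)\|v-\hat w_{t+1}\|^2\le\|v-\hat w_t\|^2-\|\hat w_{t+1}-\hat w_t\|^2+2\eta\big(h_t(v)-h_t(\hat w_{t+1})\big).\tag{8}
$$

*Stability of $\hat w_T$.* Taking $v=\hat w_t$ shows that each step has length at most $2\eta L$. Write (8) for two starting points, each tested at the other's minimizer, and add. This shows that the step map is Lipschitz with constant $(1-\eta\alpha)^{-1}\le e^{2\eta\alpha}$.

A replaced sample is visited $T/n$ times in expectation, and each visit adds at most $4\eta L$ to the distance between the two runs. By F5, the gap of $\hat w_T$ is at most $4\Lambda^2L^2\tau/n$ in absolute value.

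*Distance from SGD.* Put $d_t=\|w_t-\hat w_t\|$. By (2) and (5),

$$
d_{t+1}^2\le(1+\eta\alpha)\|w_t-\hat w_{t+1}\|^2+2\eta\big(h_t(\hat w_{t+1})-h_t(w_t)\big)+\eta^2L^2 .
$$

Combining this with (8) at $v=w_t$ gives

$$
d_{t+1}^2\le d_t^2+2\eta\alpha(d_t+2\eta L)^2+\eta^2L^2\le(1+4\eta\alpha)d_t^2+9\eta^2L^2 .
$$

Thus $d_T\le r':=3\Lambda^2L\eta\sqrt T$ on every run.

*The remaining gap.* Consider the functions $\tilde\ell(w,\cdot)-\tilde\ell(w',\cdot)$, where $w,w'\in\mathcal W$ are within $2L\tau$ of $w_0$ and $\|w-w'\|\le r'$. They include the pair $(w_T,\hat w_T)$ and are bounded by $Lr'$.

Since $2L\tau/r'\le\sqrt T$, this class has a sup-norm cover at scale $\delta Lr'$ of size $(C\sqrt T/\delta)^{2p}$, for $\delta\le1$. By (3), F4 and the trivial bound, the gaps of $w_T$ and $\hat w_T$ differ by at most

$$
\frac{CLr'}{n}\sqrt{m\min\{p\log(eT),m\}} .
$$

Adding the gap of $\hat w_T$ proves (b). ∎

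### B.4 Proof of Theorem 1(c)

Here $m=n$. Fix $t<T$. The definition of $B_t$ gives

$$
G_t=-\mathbb E\langle\Delta_t,e_t\rangle+\mathbb E(P-P_n)B_t .
$$

The first term is at most $Lr/\sqrt n$ in absolute value. Define

$$
H(v,z)=\max_a\big[\ell(\bar w_t,z,a)-\tilde\ell(\bar w_t,z)+\langle\nabla\ell(\bar w_t,z,a)-\gamma(\bar w_t,z),v\rangle\big].
$$

Choosing $a=a^*(\bar w_t,z)$ shows that $H\ge0$. Moreover, $H(\cdot,z)$ is $2\kappa$-Lipschitz and vanishes at $0$. Taylor's bound gives

$$
H(e_t,z)\le B_t(z)\le H(e_t,z)+\alpha\|e_t\|^2.
$$

With $Y(R)=\sup_{\|v\|\le R}(P-2P_n)H(v,\cdot)\ge0$, it follows that

$$
|(P-P_n)B_t|\le P_nB_t+\alpha\|e_t\|^2+Y(\|e_t\|).
$$

If $\kappa=0$, then $Y=0$. Otherwise put $b=2\kappa R$, so that $0\le H(v,z)\le b$ for $\|v\|\le R$. Since $e^{-x}\le1-x/2$ on $[0,1]$, for each such $v$,

$$
\mathbb E\exp\Big(\frac n{2b}(P-2P_n)H(v,\cdot)\Big)\le1 .
$$

The ball has an $R/n$-net with at most $(3n)^p$ points, and passing to this net costs at most $3b/n$. A union bound gives, for $s>0$,

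$$
\Pr\Big(Y(R)>\frac bn\big(3+2p\log(3n)+2s\big)\Big)\le e^{-s}.
$$

Thus $\|Y(R)\|_{L^4}\le C\kappa Rp\log(3n)/n$, and (4) applies.

Finally, Lemma 1 gives $T^{-1}\sum_{t<T}\mathbb EP_nB_t\le r^2/(2\tau)$. Therefore

$$
\frac1T\sum_{t<T}|G_t|\le\frac{Lr}{\sqrt n}+\frac{r^2}{2\tau}+\alpha r^2+\frac{C\kappa rp\log(3n)}{n},
$$

which proves (c). ∎

## Appendix C: Proofs of Lemma 2 and Theorems 2 and 3

Fix $z$. Write $g=g(\mathbf A)$, $\tilde g=g(\widetilde{\mathbf A})$, $\rho=v_\sigma\Gamma C_w$ and $\chi=\epsilon_xd+\epsilon_g\sqrt{\log(2N)}$. The symbol $\lesssim$ hides constants that depend only on $v_\ell,\alpha_\ell,\alpha_\sigma,C_x$.

**Two rules for widths.** First, suppose $\|F(a)-F(a')\|\le\lambda\sum_{i=1}^q\|F_i(a)-F_i(a')\|$. Cauchy–Schwarz and F2 give

$$
\mathsf w(F)\le\lambda\sqrt q\sum_i\mathsf w(F_i).\tag{9}
$$

Second, suppose $\|F_u(a)\|\le R$ and $\mathsf w(F_u)\le\omega_0$ for every node $u$. Then, for every node $u'$, the map $\sum_u\tilde g_{u'u}F_u$ has norm at most $\Gamma R$, and

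$$
\mathsf w\Big(\sum_u\tilde g_{u'u}F_u\Big)\le\Gamma\omega_0+\epsilon_gR\sqrt{2\log(2N)}.\tag{10}
$$

To see this, split $\tilde g=g+(\tilde g-g)$. The first part has fixed coefficients and contributes at most $\|g\|_\infty\omega_0$. The second contributes at most

$$
\epsilon_g\,\mathbb E\max_{u,\pm}\sup_a\langle\pm F_u(a),\xi\rangle\le\epsilon_g\big(\omega_0+R\sqrt{2\log(2N)}\big),
$$

by F1. Adding the two parts proves (10).

**Forward pass.** Using column vectors, write

$$
\mathbf h_{j,u}=\sum_{u'}\tilde g_{uu'}\mathbf x_{j-1,u'},\qquad \mathbf s_{j,u}=\mathbf W_j^\top\mathbf h_{j,u},\qquad \mathbf x_{j,u}=\sigma(\mathbf s_{j,u}).
$$

Since $\sigma(0)=0$, we have $\|\mathbf x_{j,u}\|\le C_x\rho^j$ and $\|\mathbf h_{j,u}\|\le C_x\Gamma\rho^{j-1}$.

Let $\lambda_j$ and $\omega_j$ bound, over all $u$, the Lipschitz constant of $\mathbf x_{j,u}$ in $w$ and its width. We may take $\lambda_0=0$ and $\omega_0=\epsilon_xd$, because $\mathbb E\|\xi\|_1\le d$ in $\mathbb R^d$. The product rule, F2 and (10) allow the recursions

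$$
\lambda_j=\rho\lambda_{j-1}+C_x\rho^j,\qquad \omega_j=\rho\,\omega_{j-1}+\sqrt2\,C_x\rho^j\chi .
$$

The same bounds hold for $\mathbf h_{j,u}$ and $\mathbf s_{j,u}$, because $v_\sigma,C_w\ge1$. Thus every forward vector has Lipschitz constant $\lesssim K\rho^K$ in $w$, and width $\lesssim K\rho^K\chi$.

**Backward pass.** With $u_K=o$, the chain rule gives

$$
\nabla_{\mathbf W_j}\ell=\sum_{u_{K-1}}\tilde g_{u_Ku_{K-1}}\cdots\sum_{u_j}\tilde g_{u_{j+1}u_j}\,\Psi,\tag{11}
$$

where

$$
\Psi=\mathbf h_{j,u_j}\big(\mathbf D_j\mathbf W_{j+1}\mathbf D_{j+1}\cdots\mathbf W_K\mathbf D_K\nabla\mathcal L(\mathbf x_{K,o},y)\big)^\top,
\qquad \mathbf D_i=\operatorname{diag}\sigma'(\mathbf s_{i,u_i}).
$$

There are $K-j$ sums in (11). Multiplying the norm bounds shows that $\|\Psi\|\lesssim\rho^K\Gamma^{j-K}$.

Regard $\Psi$ as a function of $\mathbf h_{j,u_j}$, the vectors $\mathbf s_{i,u_i}$, the vector $\mathbf x_{K,o}$, and the matrices $\mathbf W_i$. On the stated norm balls, it is Lipschitz in each argument with constant $\lesssim\rho^K\Gamma^{j-K}$. Indeed, changing one argument changes one factor, and

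$$
\|\operatorname{diag}\sigma'(\mathbf s)-\operatorname{diag}\sigma'(\mathbf s')\|_{\rm op}\le\alpha_\sigma\|\mathbf s-\mathbf s'\|.
$$

There are at most $2K+1$ arguments. By (11), each gradient block therefore has norm $\lesssim\rho^K$ and Lipschitz constant $\lesssim K^2\rho^{2K}$. Combining the $K$ blocks shows that Assumption 1 holds with constants $\lesssim\sqrt K\rho^K$ and $\lesssim K^{5/2}\rho^{2K}$.

At most $K+2$ arguments of $\Psi$ depend on the attack. By (9),

$$
\mathsf w(\Psi)\lesssim K^{5/2}\rho^{2K}\Gamma^{j-K}\chi .
$$

Apply (10) to the sums in (11), starting with the innermost. This gives

$$
\mathsf w(\nabla_{\mathbf W_j}\ell)\lesssim K^{5/2}\rho^{2K}\chi+K\rho^K\chi.
$$

The width of the full gradient is at most the sum of the block widths, and subtracting $\nabla\ell(w,z,0)$ does not change it. Hence $\omega\lesssim K^{7/2}\rho^{2K}\chi$, which proves Lemma 2. ∎

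**Theorems 2 and 3.** Insert Lemma 2 into Theorem 1(a), and use $\Lambda(1+\alpha\tau\Lambda)\le\Lambda^3$. The value of $\epsilon_g$ for $\mathbf A+\mathbf I$ is immediate. For the random walk filter, apply

$$
\Big\|\frac{\mathbf b}{\|\mathbf b\|_1}-\frac{\mathbf b'}{\|\mathbf b'\|_1}\Big\|_1\le\frac{2\|\mathbf b-\mathbf b'\|_1}{\|\mathbf b\|_1}
$$

to corresponding rows of $\mathbf A+\mathbf I$ and $\widetilde{\mathbf A}+\mathbf I$. ∎

## Appendix D: Proofs of the Lower Bounds

### D.1 Proof of Theorem 4

Take $\mathcal L(f,\cdot)=f$, so that labels play no role. Only an edge inserted at the target affects its output. Therefore

$$
\tilde\ell(w,z)=\langle w,\mathbf x_o\rangle+\max\Big\{0,\max_{u\ne o}\langle w,\mathbf x_u\rangle\Big\}.
$$

We construct an instance with step size $1$, feature norms at most $17$, and gap at least $c\sqrt{Tkm}/n$. Scaling the features by $1/17$ and the initialization by $\eta/17$, with the tie-breaking rule rescaled accordingly, gives an instance with step size $\eta$. Its losses are multiplied by $\eta/289$, which yields the theorem. We choose $C_w$ so large that the projection is never active.

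**Construction.** Let $q=\lfloor(p-2)/2\rfloor$ and $M=\lfloor\min\{e^{q/64},(N-1)/4\}\rfloor$. For large $k_0$, we have $\log M\ge ck$. Hoeffding's inequality for random sign vectors gives unit vectors $b_1,\dots,b_M\in\mathbb R^q$ with $|\langle b_i,b_j\rangle|\le1/4$ for $i\ne j$. Set

$$
T_1=\lfloor T/4\rfloor,\qquad \theta=\frac1{3\sqrt{T_1}},\qquad R=\theta T_1,\qquad T_2=\lfloor R/16\rfloor,\qquad \nu=\frac R{2T_2},
$$

and $T_0=T-1-T_1-T_2$. For large $k_0$, we have $R\ge16$, $\nu\le16$ and $T_0\ge T/2$. Also $\theta R=1/9$.

A sample consists of a uniform vector $\zeta\in\{0,1\}^M$ and an independent uniform tag from a large finite set. Number the possible samples $1,2,\dots$, and give sample number $i$ the code $\psi(z)=(T+1)^{-i}$.

Write $w=(x,y,s,\mu)\in\mathbb R^q\times\mathbb R^q\times\mathbb R\times\mathbb R$, leaving any spare coordinate unused. We specify each node's feature by the linear form that it defines on $w$. For a small $\delta\in(0,1]$, the nodes are:

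- the target, with form $-\nu s-\delta\psi(z)\mu$;
- $M$ starting nodes, with forms $\frac12\langle b_j,y\rangle$;
- $2M$ driving nodes, with forms $\pm\langle b_j,y\rangle-\theta\langle b_j,x\rangle$;
- $M$ reading nodes, with forms $\zeta_j(\langle b_j,x\rangle+s)$.

All other nodes have zero features. Initialize $x=y=0$, $\mu=0$ and $s=s_0:=-R-\nu(T-T_2)$.

Each step adds $\delta\psi(z_{i_t})$ to $\mu$. The base-$(T+1)$ expansion of $\mu/\delta$ therefore identifies the samples used so far.

The attack breaks ties in a fixed order, with the null attack first. There is one exception. When $x=y=0$, $s=s_0+\nu T_0$ and $\mu$ is a valid code, it decodes the distinct samples stored in $\mu$. It finds the first index $J$ that maximizes the sum of $\frac12-\zeta_J$ over them, and chooses starting node $J$. At this state all non-target forms are at most zero and the chosen form equals zero. Hence the attack is exact, and it is a function of $(w,z)$ alone.

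**Trajectory.** During the first $T_0$ steps the null attack is chosen, so $x=y=0$. The next step chooses starting node $J$ and sets $y=-b_J/2$.

During the following $T_1$ steps, we claim that $y=\pm b_J/2$, that $x=R'b_J$ with $0\le R'\le R$, and that $s\le-R$. At such a state, the driving node with index $J$ and matching sign has value

$$
\tfrac12-\theta R'\ge\tfrac7{18}.
$$

Starting nodes have value at most $1/4$. The other driving nodes have value at most $1/8+1/36$, and reading nodes have value at most zero. The maximizer is therefore unique, and the step maps $(x,y,s)$ to $(x+\theta b_J,-y,s+\nu)$. This proves the claim by induction.

At time $T-T_2$, we thus have $x=Rb_J$, $\|y\|=1/2$ and $s=-R$. Each remaining step moves $x$ and $y$ by at most $1$, and increases $s$ by an amount in $[\nu-1,\nu]$. Consequently, at time $T$,

$$
\|x-Rb_J\|\le\frac R{16},\qquad \|y\|\le\frac12+\frac R{16},\qquad -\frac{9R}{16}\le s\le-\frac R2 .
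$$

It follows that $\langle b_J,x\rangle+s\in[3R/8,R]$, while $\langle b_j,x\rangle+s<0$ for $j\ne J$. All starting and driving forms are at most $\|y\|+\theta\|x\|\le R/8$. Hence, for every test sample $z$,

$$
\tilde\ell(w_T,z)=H_0+H\zeta_J-\delta\psi(z)\mu_T,\qquad R/4\le H\le R,\tag{12}
$$

where $H_0$ and $H$ do not depend on $z$. The last term has absolute value at most $\delta^2T$.

**The gap.** Let $U_0$ and $U_2$ be the sets of indices used in the first $T_0$ and the last $T_2$ steps. By (12),

$$
G_T\ge\frac1n\,\mathbb E\Big[H\sum_{i=1}^n\big(\tfrac12-\zeta_{iJ}\big)\Big]-2\delta^2T.
$$

Given the indices, $J$ depends only on the samples in $U_0$, and $H$ only on those in $U_0\cup U_2$. Samples outside $U_0\cup U_2$ therefore contribute zero. For $i\in U_2\setminus U_0$, the bits $\zeta_{iJ}$ are independent and fair. Their contribution to the expectation is at least $-R\sqrt m/2$.

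If the $n$ tags are distinct, the sum over $U_0$ equals

$$
Z=\max_{j\le M}\sum_{i\in U_0}\big(\tfrac12-\zeta_{ij}\big).
$$

Comparing with $j=1$ gives $\mathbb EZ_-\le\sqrt m/2$. Since $R/4\le H\le R$,

$$
G_T\ge\frac Rn\Big(\frac14\mathbb EZ_+-\sqrt m\Big)-\varepsilon .\tag{13}
$$

Here $\varepsilon$ can be made arbitrarily small by decreasing $\delta$ and enlarging the tag set.

It remains to bound $\mathbb EZ_+$. We have $|U_0|\le m$ and

$$
\mathbb E|U_0|\ge(1-1/e)\min\{n,T_0\}\ge0.3m.
$$

Thus $|U_0|\ge m/10$ with probability at least $1/5$. On this event, split $U_0$ into $k'=\lfloor c'k\rfloor$ nearly equal blocks, where $c'\le1/10$ is a small absolute constant.

By the Paley–Zygmund inequality and symmetry, a block of size $b$ has $\sum(\frac12-\zeta_{ij})\ge\sqrt b/4$ with probability at least $3/32$. Each $j$ therefore has total at least $c\sqrt{k'm}$ with probability at least $(3/32)^{k'}$. This probability is at least $1/M$ when $c'$ is small.

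The events are independent across $j$, so at least one occurs with probability at least $1-1/e$. Hence $\mathbb EZ_+\ge c\sqrt{km}$. Since $R\ge c\sqrt T$, inequality (13) gives $G_T\ge c\sqrt{Tkm}/n$ when $k_0$ is large. ∎

### D.2 Proof of Proposition 1

Let $\bar y$ be the mean training label. In both parts $G_T=\mathbb E[w_T\bar y]$, and $\mathbb E[y_{i_t}\bar y]=1/n$. Without projection, the iterates are

$$
w'_t=\eta\sum_{j<t}(1+\eta\alpha)^{t-1-j}y_{i_j},
$$

with $\alpha=0$ in part (a). In that case $|w'_t|\le\tau$, so the projection is inactive and $G_T=\tau/n$.

In part (b),

$$
\mathbb E[w'_T\bar y]=\frac{(1+\eta\alpha)^T-1}{\alpha n}.
$$

We have $|\bar y|\le n^{-1/4}$ except with probability at most $2e^{-\sqrt n/2}$. Given such a sample, $w'_t$ has mean at most $\tau\Lambda n^{-1/4}$ in absolute value. It is a sum of at most $n$ independent terms, each bounded by $\tau\Lambda/n$.

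Hoeffding's inequality and a union bound over $t$ show that the projection is active with probability $o(1/n)$. Both $w_T$ and $w'_T$ are bounded independently of $n$. Therefore $nG_T\to(e^{\alpha\tau}-1)/\alpha$. ∎
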